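# A Two-Term Expansion of the Wasserstein Metric between an Empirical Measure and the Uniform Measure on a Convex Body in Dimension $d\ge5$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the expected 1-Wasserstein metric between the uniform measure on a convex body $K\subset\mathbb R^d$ and the empirical measure of $n$ independent uniform points. For $d\ge5$, we prove that it equals
$$\alpha\Big(\frac{|K|}{n}\Big)^{1/d}+\beta\,\frac{|\partial K|}{|K|}\Big(\frac{|K|}{n}\Big)^{2/d}+O\big(n^{-2/d-\varepsilon_d}\big),$$
where $\alpha$, $\beta$ and $\varepsilon_d$ are positive and depend only on $d$. No smoothness of $K$ is required. In these dimensions, the same expansion holds for a Poisson number of points. Moreover, for all large $n$, a ball has smaller expected error than any fixed convex body of the same volume that is not a ball.

**Keywords:** Wasserstein metric; optimal matching; boundary correction; convex body; Poisson process

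**MSC:** 60B10; 60D05; 49Q22

## 1. Introduction

Article [1], by Yang, Zhang and Wang, estimates the expected Wasserstein metric between the uniform measure on a $d$-dimensional ball and its empirical measure. Adapting a method of Talagrand [2] from cubes to balls, it obtains $O(n^{-1/d})$ for $d\ge3$ and $O(n^{-1/2}\log n)$ for $d=2$, for both fixed and Poisson sample sizes. Estimates of this precision do not distinguish a ball from a cube. For $d\ge5$, we show that the shape first appears at order $n^{-2/d}$, and that at this order it enters only through the surface area.

Much is known about the first-order term. General rates and explicit upper constants are given in [3,4]. In the plane, the correct order was found in [5], and convergence of the rescaled cost was recently proved in [6]. For $d\ge3$, first-order limit theorems were developed in [7–9]. Goldman and Trevisan [10] proved convergence on the cube for all cost exponents $p\ge1$, with a one-sided error bound. General densities were treated for the quadratic cost in [11], and several boundary conditions were compared at leading order in [12]. On the torus, which has no boundary, a relative correction of order $n^{-(d-2)/d}$ was predicted in [13]. We know of no earlier publication that proves the existence of a surface coefficient for this problem in a dimension $d\ge3$.

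The proof has three parts. First, we show deterministically that inserting one point changes the Kantorovich potential by a function with the integrability of a Green function. Second, we compare the potential inside a body with potentials on tori. Third, we extract the boundary layer of one body and attach it to the boundary of another. This shows that the two bodies have nearly the same excess cost per unit area.

Several ingredients come from earlier work. Isoperimetry was used to control the Hessian of semi-discrete transport in [14]. Feng [15] used this Hessian to estimate the effect of replacing a point, for the quadratic cost on the torus, and met the same threshold $d\ge5$. Our level-set iteration follows Stampacchia [16], and the smoothed minimum is the usual entropic regularization. Whitney decompositions were applied to random matching in [17]. Transport densities, and their estimation by contracting along rays, are presented in [18].

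## 2. Preliminary Estimation

Throughout, $d\ge5$ and $\gamma=1/(9(d+2))$. We write $|A|$ for volume, $|\partial A|$ for surface area, and $\langle g\rangle_A$ for the average of $g$ over $A$.

A *body of size* $L\ge1$ is a compact convex set whose inradius and diameter are comparable with $L$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and on these comparison constants. A body is *$r$-rounded* if its boundary is $C^\infty$ and it has the form $M+B(0;r^5)$ with $M$ compact and convex. A *torus* is a cube, of any orientation, with opposite faces identified.

**Definition 1.** Let $\Omega$ be a body or a torus, let $x_1,\dots,x_N\in\Omega$ be distinct, and put $\kappa=N/|\Omega|$. The *cost* of these points is
$$\max\Big\{\kappa\int_\Omega g-\sum_{i\le N}g(x_i):\ g\text{ is 1-Lipschitz}\Big\}.$$
Their *potential* $f$ is the maximizer with $\langle f\rangle_\Omega=0$. We set $f=0$ if $N=0$. Let $\eta$ be a Poisson process of intensity one on $\mathbb R^d$. We denote by $F(\Omega)$ the expected cost of the points of $\eta$ in $\Omega$.

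We recall some consequences of Kantorovich duality [18] for $N\geq1$. Let $d_i$ be the distance to $x_i$. Then $f=\min_i(f(x_i)+d_i)$. The level sets of $d_i-d_j$ are null for $i\ne j$, so the minimum is attained at a unique point $Ty=x_i$ for almost every $y$. The map $T$ is the optimal transport, each cell $T^{-1}(x_i)$ has volume $1/\kappa$, and the cost is $\kappa\int\ell$, where
$$\ell(y)=\operatorname{dist}(y,Ty)=f(y)-f(Ty).$$
Every maximizer has gradient $\nabla d_i$ almost everywhere on the $i$th cell. Thus the potential is unique, and hence it is continuous in the points and equivariant under isometries.

We use the weak $L^{d/(d-2)}$ norm
$$\|u\|_*=\sup_A|A|^{-2/d}\int_A|u|,$$
where $A$ ranges over subsets of positive volume of the domain of $u$.

**Lemma 1 (Insertion of a point).** *Let $f$ and $f'$ be the potentials of $x_1,\dots,x_N$ and $x_1,\dots,x_{N+1}$ in a body or torus $\Omega$. Then*
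$$\|f'-f\|_*\lesssim\big(|\Omega|/(N+1)\big)^{1-1/d}.$$

**Lemma 2 (Surface cost).** *Let $\alpha(\rho)$ be the expected cost per unit volume of a torus of side $\rho\ge1$.*

*(i) There is $\alpha>0$ such that $\alpha(\rho)=\alpha+O(\rho^{-1-\gamma})$.*

*For a body $\Omega$, put $b(\Omega)=(F(\Omega)-\alpha|\Omega|)/|\partial\Omega|$.*

*(ii) We have $|b(\Omega)|\lesssim1$ and $\liminf_{L\to\infty}b(B(0;L))>0$.*

*(iii) If $\Omega'\subset\Omega$ are bodies of size $L$, then $|F(\Omega)-F(\Omega')|\lesssim|\Omega\setminus\Omega'|+L^2$.*

*(iv) If $r\ge1$ and $\Omega,\Omega'$ are $r$-rounded bodies, possibly of different sizes, then $|b(\Omega)-b(\Omega')|\lesssim r^{-\gamma}$.*

**Proof.** Lemma 1 is proved in Appendix A.1, and part (iii) of Lemma 2 in Appendix A.2. Part (i) and the first claim of (ii) are proved in Appendix B. The remaining claims are proved in Appendix C. □

## 3. Main Results and Proofs

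**Definition 2.** For probability measures $\mu_1,\mu_2$ on a compact subset of $\mathbb R^d$, the Wasserstein metric is
$$W(\mu_1,\mu_2)=\inf_\pi\int|x-y|\,d\pi(x,y)=\sup_{g\text{ 1-Lipschitz}}\int g\,d(\mu_1-\mu_2),$$
where $\pi$ ranges over the couplings of $\mu_1$ and $\mu_2$.

We put $\varepsilon_d=\gamma/(15d)=1/(135d(d+2))$ and $\omega_d=|B(0;1)|$.

**Theorem 1.** *For every $d\ge5$, there are constants $\alpha,\beta>0$, depending only on $d$, with the following property. Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\mu_K$ be its uniform measure, and let $m_n$ be the empirical measure of $n$ independent points with law $\mu_K$. Then*
$$E[W(m_n,\mu_K)]=\alpha\Big(\frac{|K|}{n}\Big)^{1/d}+\beta\,\frac{|\partial K|}{|K|}\Big(\frac{|K|}{n}\Big)^{2/d}+O\big(|K|^{1/d}n^{-2/d-\varepsilon_d}\big).\tag{1}$$
*The implied constant depends only on $d$ and on an upper bound for the ratio of the diameter of $K$ to its inradius.*

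**Proof.** A ball of radius at least $r^5$ is $r$-rounded. By Lemma 2(ii) and (iv), $b(B(0;L))$ therefore converges to some $\beta>0$. Part (iv) then gives $b(\Omega')=\beta+O(r^{-\gamma})$ for every $r$-rounded body $\Omega'$.

By scaling, assume $|K|=1$. We may also assume that $n$ is large. Put $L=n^{1/d}$, $\Omega=LK$, $r=L^{1/15}$ and $R=r^5$. Let $\Omega_s$ be the set of points of $\Omega$ at distance at least $s$ from $\partial\Omega$. The convex set $\Omega_R$ contains a homothetic copy of $\Omega$ with ratio $1-O(R/L)$. Hence
$$|\partial\Omega|-O(RL^{d-2})\le|\partial\Omega_R|\le|\partial\Omega|.$$
The coarea and Steiner formulas give
$$|\Omega|\le|\Omega_R|+R|\partial\Omega|,\qquad|\Omega_R+B(0;R)|\ge|\Omega_R|+R|\partial\Omega_R|.$$
Approximate $\Omega_R$ from inside by a smooth convex set $M$, and let $\Omega'=M+B(0;R)$. Then $\Omega'\subset\Omega$ is $r$-rounded, and for a close enough approximation,
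$$|\Omega\setminus\Omega'|\lesssim R^2L^{d-2},\qquad0\le|\partial\Omega|-|\partial\Omega'|\lesssim RL^{d-2}.$$
Since $R^2=L^{2/3}$, Lemma 2(iii) yields
$$F(LK)=\alpha L^d+\beta|\partial K|L^{d-1}+O(L^{d-1-\gamma/15}).\tag{2}$$

It remains to fix the number of points. Put $w_k=E[W(m_k,\mu_K)]$ for $k\ge1$. The measure $m_{k+1}$ is the average of the empirical measures obtained by deleting one point, so $w_k$ is nonincreasing by convexity. Jensen's inequality in the dual formula shows that $kw_k$ is nondecreasing. These two facts give
$$|kw_k-nw_n|\le|k-n|\,w_n,\qquad|w_k-w_n|\le\frac{|k-n|}{k}\,w_n.\tag{3}$$
The first bound also holds for $k=0$, with $w_0=0$. If $N$ is Poisson with mean $n$, it follows that
$$F(LK)=L\,E[Nw_N]=Ln\,w_n\big(1+O(n^{-1/2})\big).$$
Together with (2), this proves (1). □

**Corollary 1.** *Let $d\ge5$ and $B=B(x;\delta)$. Then*
$$E[W(m_n,\mu_B)]=\delta\Big(\alpha\,\omega_d^{1/d}n^{-1/d}+d\beta\,\omega_d^{2/d}n^{-2/d}+O(n^{-2/d-\varepsilon_d})\Big).$$
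*If $K$ is a convex body with $|K|=|B|$ that is not a ball, its expected error is strictly larger than that of $B$ for all sufficiently large $n$.*

**Proof.** The expansion follows from $|\partial B|/|B|=d/\delta$. The second claim follows from $\beta>0$ and the strict isoperimetric inequality $|\partial K|>|\partial B|$. □

We now turn to a random sample size, and count the error as zero when the sample is empty.

**Theorem 2.** *Let $d\ge5$ and let $K$ be as in Theorem 1. Let $N$ be Poisson with mean $\lambda\ge1$, independent of the points. Then $E[W(m_N,\mu_K)]$ satisfies (1) with $n$ replaced by $\lambda$.*

**Proof.** Take $n=\lceil\lambda\rceil$. We have $E(N-n)^2\lesssim\lambda$ and $E[N^{-2};N\ge1]\lesssim\lambda^{-2}$. By (3) and the Cauchy–Schwarz inequality, $E|w_N-w_n|\lesssim\lambda^{-1/2}w_n$. This is absorbed by the remainder in (1), as is the change from $n$ to $\lambda$. □

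**Corollary 2.** *Let $d\ge5$ and $B=B(x;\delta)$. Suppose that $N$ is as in Theorem 2, with mean $\lambda=(1+a_n)n\delta^d\ge1$ and $a_n\ge0$, as in [1]. Then*
$$E[W(m_N,\mu_B)]=\alpha\Big(\frac{\omega_d}{(1+a_n)n}\Big)^{1/d}+\frac{d\beta}{\delta}\Big(\frac{\omega_d}{(1+a_n)n}\Big)^{2/d}\big(1+O(\lambda^{-\varepsilon_d})\big).$$

**Proof.** Apply Theorem 2 with $K=B$. □

## 4. Conclusions

For $d\ge5$, the upper bounds of [1] have been replaced by a two-term expansion with a power-saving remainder, valid on every convex body. The second term is positive and proportional to the surface area.

We do not obtain $\alpha$ or $\beta$ in closed form, and we have not tried to optimize $\varepsilon_d$. The result does not cover $d\le4$. Our proof needs bounded functions in weak $L^{d/(d-2)}$ to be square integrable, which holds exactly when $d>4$.

## Appendix A. The Stability of the Potential

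### Appendix A.1. The Estimation of $\|f'-f\|_*$

Both sides of Lemma 1 scale as length to the power $d-1$, so assume $|\Omega|=N+1$. If $N$ is bounded, so is the diameter, and the claim is immediate. We therefore take $N$ large.

Put $v_i=f'(x_i)-f(x_i)-v_*$ for $i\le N+1$, where the constant $v_*$ makes zero a median of the $v_i$. For $0\le t\le1$, let $i_t(y)$ minimize
$$c_i(t,y)=f(x_i)+tv_i+d_i(y).$$
For each $t$, this index is unique almost everywhere. At $t=0$ the cells have volume $(N+1)/N$, except for the last, which is null. At $t=1$ they all have volume one.

Fix a sign $\pm$. For $s>0$, define
$$I_s=\{i:\pm v_i>s\},\qquad k(s)=\#I_s,\qquad V_s(t)=|\{y:i_t(y)\in I_s\}|.$$
Comparing the minimizing inequalities at two times shows that $v_{i_t(y)}$ is nonincreasing in $t$. Thus $V_s$ is monotone, and its endpoint values give
$$|V_s(t)-k(s)|\le1,\qquad V_s(1)=k(s).\tag{A1}$$

Suppose that $k(2s)\ge2$. Set $a_i=\min\{(\pm v_i-s)_+,s\}$ and $e_i=\nabla d_i$. For $\epsilon>0$, put
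$$p_i=\frac{e^{-c_i/\epsilon}}{\sum_je^{-c_j/\epsilon}},\qquad q_{ij}=\frac{p_ip_j}{2\epsilon},\qquad A=\sum_ia_ip_i.$$
Differentiation gives
$$\nabla A=-\sum_{i,j}q_{ij}(a_i-a_j)(e_i-e_j),\qquad\mp\partial_tA\ge\sum_{i,j}q_{ij}(a_i-a_j)^2.$$
Since the $e_i$ are unit vectors, we also have $\sum_jq_{ij}|e_i-e_j|^2=-e_i\cdot\nabla p_i$. Integrate this by parts over $\Omega$, using the fundamental cube centered at $x_i$ if $\Omega$ is a torus. By convexity, $e_i$ points outward on the boundary. Hence
$$\int\sum_jq_{ij}|e_i-e_j|^2\le(d-1)\int\frac{p_i}{d_i}\lesssim1+\int p_i.$$
Only pairs with an index in $I_s$ contribute to $\nabla A$. The Cauchy–Schwarz inequality therefore gives
$$\Big(\int_0^1\!\!\int|\nabla A|\Big)^2\lesssim\Big|\int\big(A(1,\cdot)-A(0,\cdot)\big)\Big|\,\Big(k(s)+\int_0^1\!\!\int\sum_{i\in I_s}p_i\Big).$$

Let $\epsilon\to0$. By (A1), the first factor on the right tends to
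$$\Big|\int_s^{2s}\big(V_\tau(1)-V_\tau(0)\big)d\tau\Big|\le s,$$
and the limit of the second is at most $3k(s)$. For each $t$, the limit $a_{i_t}$ of $A$ equals $s$ on a set of volume at least $k(2s)/2$. Its average is at most $3s/4$, by (A1) and the choice of the median. The Sobolev–Poincaré inequality $\|A-\langle A\rangle_\Omega\|_{d/(d-1)}\lesssim\|\nabla A\|_1$ now yields
$$s\,k(2s)^{2-2/d}\lesssim k(s).$$

Let $q=d/(d-2)$, and let $M$ be the supremum of $s^qk(s)$ over those $s$ with $k(s)\ge2$, or zero if there are none. This number is finite. Since $q+1=q(2-2/d)$, the last inequality gives $M^{2-2/d}\lesssim M$. Thus $M\lesssim1$, and $k(s)\lesssim1+s^{-q}$.

The function $u=f'-f-v_*$ satisfies $v_{i_1}\le u\le v_{i_0}$ almost everywhere. Using both signs in (A1), we obtain
$$|\{|u|>s\}|\lesssim1+s^{-q}.$$
As $u$ is 2-Lipschitz and $|\Omega|$ is large, the case $s=1$ forces $\|u\|_\infty\lesssim1$. Consequently $|\{|u|>s\}|\lesssim s^{-q}$ for all $s>0$, which gives $\|u\|_*\lesssim1$. Finally, $f'-f=u-\langle u\rangle_\Omega$ has norm at most $2\|u\|_*$. □

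### Appendix A.2. The Estimations for Random Fields

A *field* is a bounded measurable function $g(y)=g(y;\eta)$. Write
$$\tilde g=g-Eg,\qquad D_xg=g(\cdot\,;\eta+\delta_x)-g(\cdot\,;\eta),\qquad G_g(x)=-E[(D_xg)(x)].$$
We use the Mecke equation and the Poincaré inequality [19, Theorems 4.1 and 18.7]. For nonnegative or integrable $h$ and square-integrable $Y$, they state that
$$E\int h(x;\eta)\,d\eta(x)=\int Eh(x;\eta+\delta_x)\,dx,\qquad\operatorname{Var}Y\le\int E(D_xY)^2dx.$$
With $d\xi=dy-d\eta$, the first gives $E\int\psi g\,d\xi=\int\psi G_g$ for bounded deterministic $\psi$. In particular, $F(\Omega)=\int_\Omega G_f$. For any field $g$ on $\Omega$, it also gives
$$F(\Omega)=\int_\Omega G_g+\mathcal R(g)+E\,\kappa\int_\Omega\big(\ell(y)-g(y)+g(Ty)\big)dy,\tag{A2}$$
where
$$\mathcal R(g)=E\Big[(\kappa-1)\int_\Omega g\Big]=\int_\Omega E\langle D_xg\rangle_\Omega\,dx.$$
The last term of (A2) is nonnegative if $g$ is 1-Lipschitz.

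Call a field on a body or torus *stable* if it is $O(1)$-Lipschitz and $E\|D_xg\|_*^d\lesssim1$ uniformly in $x\in\mathbb R^d$. Call it *admissible* if it is stable and 1-Lipschitz. Potentials are admissible by Lemma 1, because $E(|\Omega|/(N+1))^k\le k!$ for $N=\eta(\Omega)$ and integers $k\ge1$.

Admissibility is preserved by restriction, by averaging over a family of fields, and by the conditional expectation $E_A$ given $\eta|_A$. For the last operation, we have $D_xE_Ag=1_A(x)E_AD_xg$. In particular, $G_{E_Ag}=G_g$ on $A$.

An $O(1)$-Lipschitz function satisfies $\|u\|_\infty\lesssim1+\|u\|_*$. Thus a stable field on $P$ satisfies
$$|G_g|\lesssim1,\qquad E|\langle D_xg\rangle_A|\lesssim|A|^{2/d-1},\qquad E\int_P\tilde g^2d\eta\lesssim|P|+\int_PE\tilde g^2.\tag{A3}$$
On a body of size $L$, it follows that $\mathcal R(g)=O(L^2)$.

**Proof of Lemma 2(iii).** Apply (A2) on $\Omega'$ to the restriction of the potential of $\Omega$. This gives one inequality. For the other, apply (A2) on $\Omega$ to the potential of $\Omega'$ composed with the nearest-point projection onto $\Omega'$. This field is 1-Lipschitz, and the supremum bound gives $|G_g|\lesssim1$ and $|\mathcal R(g)|\lesssim L^2+|\Omega\setminus\Omega'|$. □

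Now let $P$ be a body or torus of size $r$. Suppose that $g$ is stable on $P$ and depends on $\eta$ only in a set of volume $O(r^d)$. Let $M_sg(y)$ be its average over a deterministic set $A_y\subset P\cap B(y;s)$ with $|A_y|\gtrsim s^d$. Then
$$\langle E\tilde g^2\rangle_P\lesssim1,\qquad\langle E(M_s\tilde g)^2\rangle_P\lesssim s^{4-d}.\tag{A4}$$
To see this, note that the decreasing rearrangement of $|u|$ at $\tau$ is at most $\|u\|_*\tau^{2/d-1}$. Since $d\ge5$, splitting at $\tau=s^d$ gives
$$\|u\|_2^2\lesssim s^d\|u\|_\infty^2+s^{4-d}\|u\|_*^2.$$
Apply this to $u=D_xg$ with $s=1$. Then apply it to $u=M_sD_xg$, for which $\|u\|_\infty\lesssim s^{2-d}\|D_xg\|_*$ and $\|u\|_*\lesssim\|D_xg\|_*$. The Poincaré inequality proves (A4).

We denote the torus potential of a cube $Q$ by $\varphi_Q$, extended periodically. The law of $\varphi=\varphi_Q$ is translation invariant. Hence $E\varphi=0$, $G_\varphi=\alpha(\rho)$ on $Q$ if $Q$ has side $\rho$, and both bounds in (A4) hold for $\varphi$ at each point without spatial averaging. Since $|\varphi-M_s\varphi|\le s$, Chebyshev's inequality and $E\|D_y\varphi\|_\infty^d\lesssim1$ give
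$$\mathbb P(|\varphi(y)|>s)+\mathbb P(|\varphi(y;\eta+\delta_y)|>s)\lesssim s^{2-d}.\tag{A5}$$

Finally, take $A_y=P\cap B(y;s)$. Let $w$ be an $O(1)$-Lipschitz field with $\langle E(M_sw)^2\rangle_P\lesssim1/s$ for $1\le s\le r$. For $\zeta\ge1/r$,
$$\langle E|\nabla w|\rangle_P\lesssim\zeta\quad\Longrightarrow\quad\langle Ew^2\rangle_P\lesssim\zeta^{1/3}.\tag{A6}$$
Indeed, integration along segments gives $\|w-M_sw\|_2^2\lesssim s^2\|\nabla w\|_2^2$. Thus $\langle Ew^2\rangle_P\lesssim s^2\zeta+1/s$, and we choose $s=\max\{1,\zeta^{-1/3}\}$.

## Appendix B. The Upper Bound of $F(\Omega)$

### Appendix B.1. The Estimation of the Transport Density

Consider a torus of side $\rho\ge1$ with potential $\varphi$. Lifted to $\mathbb R^d$, the cell of $x_i$ is $\{y:\varphi(y)=\varphi(x_i)+|y-x_i|\}$, which is star-shaped about $x_i$. Let $R(\vartheta)$ be its radial function. At $y=x_i+a\vartheta$ in this cell, define
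$$\ell^+(y)=R(\vartheta)-a,\qquad\sigma(y)=\kappa a^{1-d}\int_a^{R(\vartheta)}s^{d-1}ds\ \ge\ \kappa\ell^+(y).$$
Set both to zero if there are no points. Put $z_t(y)=Ty+t(y-Ty)$. For Lipschitz $w$, polar coordinates give
$$\int w\,d\xi=\int\sigma\nabla\varphi\cdot\nabla w+(1-\kappa)\int w,\qquad\int\sigma|w|=\kappa\int_0^1\!\!\int\ell\,|w\circ z_t|\,dy\,dt.\tag{B1}$$
Reflection symmetry gives $E[\sigma\nabla\varphi]=0$.

By Hölder's inequality, the part of a cell where $\ell^+<s$ has volume at most $s\int R^{d-1}d\vartheta\lesssim s\kappa^{1/d-1}$. Sum over the cells, and use translation invariance and $E[\kappa+\kappa^{-1};\kappa>0]\lesssim1$. We obtain
$$\mathbb P(\ell^+(y)<s)+\mathbb P(\sigma(y)<s)\lesssim s+e^{-\rho^d}.\tag{B2}$$

Next, $\kappa\int\ell^2\le2\kappa\int\varphi^2+2\int\varphi^2d\eta$. The event $\kappa>2$ has exponentially small probability, and $\ell\lesssim\rho$. Therefore (A3) and (A4) give $E(\kappa+\kappa^2)\int\ell^2\lesssim\rho^d$.

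Let $w$ be an $O(1)$-Lipschitz field and let $0<\tau\le1$. The map $z_t$ is almost everywhere injective with Jacobian $t^d$, so $\|w\circ z_t\|_2\le\tau^{-d/2}\|w\|_2$ for $t\ge\tau$. For $t<\tau$, we have $|w\circ z_t|\le|w\circ z_\tau|+O(\tau\ell)$. Consequently,
$$\langle E\sigma|w|\rangle\lesssim\tau^{-d/2}\langle Ew^2\rangle^{1/2}+\tau.$$
If $\langle Ew^2\rangle\lesssim1$, optimizing in $\tau$ gives
$$\langle E\sigma|w|\rangle\lesssim\langle Ew^2\rangle^{1/(d+2)}.\tag{B3}$$

### Appendix B.2. The Estimation in a Cube

**Lemma 3.** *Let $Q$ be a cube of side $\rho\ge1$, let $2Q$ be its concentric double, and put $\varphi=\varphi_{2Q}$. Let $\psi\in C^2(\mathbb R^d)$ be supported in $Q$, with $0\le\psi\le1$ and $|\nabla^2\psi|\lesssim\rho^{-2}$. There is $c_0=c_0(d)>0$ such that every admissible $g$ on $Q$ satisfies*
$$\int\psi\big(G_g-\alpha(2\rho)\big)+c_0\int\psi\big(E|\nabla g-\nabla\varphi|\big)^3\le C\rho^{d-1-\gamma}.$$

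**Proof.** Put $\Gamma=E|\nabla g-\nabla\varphi|$ and $X=\rho^{-d}\int\psi\Gamma^3$. Let $g_1=E_{2Q}(g-\langle g\rangle_Q)$, extended to the torus $2Q$ by reflection in the faces of $Q$. This field is admissible and $|g_1|\lesssim\rho$. By (A3), $G_{g_1}=G_g+O(\rho^{2-d})$ on $Q$.

Apply (B1) to $\psi u$, where $u=\varphi-g_1$. The quantities $\sigma$ and $\nabla\varphi$ depend only on $\eta|_{2Q}$. Since $E[\sigma\nabla\varphi]=0$ and $E\kappa=1$, we obtain
$$\int\psi\big(\alpha(2\rho)-G_g\big)=I_1+I_2+I_3+O(\rho^2),$$
where
$$I_1=E\int\psi\sigma(1-\nabla g\cdot\nabla\varphi),\quad I_2=E\int\tilde u\,\sigma\nabla\varphi\cdot\nabla\psi,\quad I_3=E\Big[(1-\kappa)\int\psi\tilde u\Big].$$
By (A4) and $\operatorname{Var}\kappa=(2\rho)^{-d}$, we have $|I_3|\lesssim\rho^{d/2}$.

For $I_1$, put $Y=E[\sigma|\nabla g-\nabla\varphi|^2]$. Since $|\nabla g|\le1=|\nabla\varphi|$ where $\sigma>0$, we have $I_1\ge\frac12\int\psi Y$. Splitting according to whether $\sigma<s$ and using (B2) gives
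$$\Gamma\lesssim(Y/s)^{1/2}+s+e^{-\rho^d}.$$
Optimizing in $s$ shows that $\Gamma^3\lesssim Y+e^{-\rho^d}$. Hence $I_1\ge2c_0\rho^dX-O(1)$ for some $c_0>0$.

For $I_2$, Taylor's formula and $\psi\ge0$ give $|\nabla\psi|\lesssim\sqrt\psi/\rho$. Thus $\sqrt\psi$ is $O(1/\rho)$-Lipschitz. The field $w=\sqrt\psi\,\tilde u$ is therefore stable. It is also centered and depends only on $\eta|_{2Q}$. Jensen's inequality gives $E|\nabla\tilde u|\le2\Gamma$ on $Q$, so
$$\langle E|\nabla w|\rangle_{2Q}\lesssim X^{1/3}+\rho^{-1}.$$
By (A4) and (A6), $\langle Ew^2\rangle_{2Q}\lesssim(X+\rho^{-3})^{1/9}$. Now (B3) and Young's inequality give
$$|I_2|\le C\rho^{d-1}(X+\rho^{-3})^\gamma\le c_0\rho^dX+C'\rho^{d-1-\gamma}.$$
Combining the three estimates proves the lemma. □

**Proof of Lemma 2(i).** Let $\rho_1,\rho_2\in[\rho,2\rho]$ with $\rho\ge2$. Apply Lemma 3 to a cube $Q$ of side $\rho_1/2$, a cutoff with $\int\psi\gtrsim\rho^d$, and the torus potential of a cube of side $\rho_2$ containing $Q$. This gives
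$$\alpha(\rho_2)\le\alpha(\rho_1)+O(\rho^{-1-\gamma}).$$
Interchanging $\rho_1,\rho_2$ and summing over dyadic scales proves convergence at the stated rate.

When $1/2\le\kappa\le2$, balls of a small fixed radius around the points cover at most half of the torus. The cost is then $\gtrsim\rho^d$, so $\alpha>0$. □

We may therefore replace $\alpha(2\rho)$ by $\alpha$ in Lemma 3.

### Appendix B.3. The Estimation in a Body

Let $\Omega$ be a body of size $L$ with potential $f$, and put $t(y)=\operatorname{dist}(y,\partial\Omega)$. By convexity, the level sets of $t$ have area at most $|\partial\Omega|$.

Take a smooth Whitney partition of unity $(\psi_j)$ in the interior of $\Omega$. Thus $\psi_j$ is supported in a cube $Q_j\subset\Omega$ of side $\rho_j$, the function $t$ is comparable with $\rho_j$ on $Q_j$, the cubes have bounded overlap, and $|\nabla^k\psi_j|\lesssim\rho_j^{-k}$ for $k\le2$. There are $O(L^{d-1}\rho^{1-d})$ cubes with $\rho_j\in[\rho,2\rho]$. Hence, for $r\ge1$,
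$$\sum_{\rho_j\gtrsim r}\rho_j^{d-1-\gamma}\lesssim L^{d-1}r^{-\gamma}.$$
The cubes with $\rho_j<1$ have total volume $O(L^{d-1})$. Summing Lemma 3 over the others shows that every admissible $g$ on $\Omega$ satisfies
$$\int_\Omega(G_g-\alpha)+c_0\sum_{\rho_j\ge1}\int\psi_j\big(E|\nabla g-\nabla\varphi_{2Q_j}|\big)^3\le CL^{d-1}.$$

Let $\varphi$ be any torus potential whose cube contains $\Omega$. The first integral is at least $-O(L^{d-1})$ for $g=\varphi$, by Lemma 2(i). The same then holds for $g=f$, by (A2). This proves $|b(\Omega)|\lesssim1$. It also bounds the sum for both fields, so the triangle inequality gives
$$\int_\Omega\big(E|\nabla f-\nabla\varphi|\big)^3\lesssim|\partial\Omega|.\tag{B4}$$
In particular, suppose that the cubes of two torus potentials $\varphi,\varphi'$ contain a ball $B$ of size $r$. Comparing both with the potential of $B$ and using Hölder's inequality, we get
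$$\langle E|\nabla\varphi-\nabla\varphi'|\rangle_B\lesssim r^{-1/3}.\tag{B5}$$

Now let $\Omega$ be $r$-rounded, with $r$ large. Fix a smooth nonincreasing function $\chi$ that equals one on $[0,r]$, vanishes on $[2r,\infty)$, and satisfies $|\chi^{(k)}|\lesssim r^{-k}$ for $k\le2$. The function $\psi_j(1-\chi(t))$ vanishes unless $\rho_j\gtrsim r$. It satisfies the hypotheses of Lemma 3, because $\chi(t)$ is nonconstant on $Q_j$ only if $\rho_j\lesssim r$. Summing again gives
$$b(\Omega)\le\frac1{|\partial\Omega|}\int_\Omega\chi(t)(G_f-\alpha)+O(r^{-\gamma}).\tag{B6}$$

## Appendix C. The Lower Bound of $F(\Omega)$

### Appendix C.1. The Positivity of the Surface Cost

Let $\Omega=B(0;L)$, and let $\varphi$ be the torus potential of a cube containing it. Here $T,\ell,\kappa$ refer to $\Omega$, while $\ell^+$ refers to the torus. Put $e(y)=\ell(y)-\varphi(y)+\varphi(Ty)\ge0$. By (A2) and Lemma 2(i),
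$$F(\Omega)-\alpha|\Omega|=E\,\kappa\int_\Omega e+O(L^{d-1-\gamma}).$$

Fix $y\ne0$ and let $\mathbf n=y/|y|$. Given that the torus is nonempty, $\nabla\varphi(y)$ is a unit vector whose law is invariant under signed permutations of the axes of the cube. Thus $\nabla\varphi(y)\cdot\mathbf n$ is symmetric with second moment $1/d$. It is at most $-c_1$, where $c_1=(2d)^{-1/2}$, with conditional probability at least $1/(4d)$.

By (B2), there is a small $s=s(d)>0$ such that, for large $L$, the following hold together with probability at least $1/(8d)$:
$$\nabla\varphi(y)\cdot\mathbf n\le-c_1,\qquad\ell^+(y)\ge s,\qquad\eta(B(y;s))=0,\qquad\kappa\ge\tfrac12.$$
Suppose that they hold and that $t(y)\le c_1s/2$. Then $\ell(y)\ge s$. Since $Ty\in\Omega$, the unit vector $v=(y-Ty)/\ell(y)$ satisfies $v\cdot\mathbf n\ge-c_1/2$. Hence $|v-\nabla\varphi(y)|\ge c_1/2$. Moreover,
$$\varphi(y)+s-\varphi(Ty)=\varphi\big(y+s\nabla\varphi(y)\big)-\varphi(Ty)\le\ell(y)-s+s|v+\nabla\varphi(y)|.$$
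It follows that
$$e(y)\ge s\big(2-|v+\nabla\varphi(y)|\big)\ge\frac s4|v-\nabla\varphi(y)|^2\ge\frac{sc_1^2}{16}.$$
Integration over the shell $\{t\le c_1s/2\}$ gives $E\kappa\int e\gtrsim L^{d-1}$. This completes the proof of Lemma 2(ii). □

### Appendix C.2. The Extraction of a Boundary Layer

It remains to prove Lemma 2(iv). By (ii), we may take $r$ large.

Let $\Omega$ be $r$-rounded. Write $\nu(p)$ for the inner unit normal at $p\in\partial\Omega$, and $\pi(y)$ for the boundary point nearest to $y$. A *frame* at $p$ is an isometry
$$\iota(z,a)=p+Jz+a\nu(p),\qquad(z,a)\in\mathbb R^{d-1}\times\mathbb R,$$
where $J$ is a linear isometry onto the tangent space at $p$. Put $\iota^+=\iota+r^{-2}\nu(p)$ and
$$P=B(0;200r)\cap\{a\ge0\},\qquad Q_0=[-200r,200r]^d.$$
The body lies in its supporting half-space at $p$ and contains a tangent ball of radius $r^5$. Its principal curvatures are at most $r^{-5}$. Therefore
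$$\iota^+(P)\subset\Omega,\qquad\Omega\cap B(p;200r)\subset\iota(P),$$
and for $y=\iota(z,a)\in\Omega\cap B(p;201r)$,
$$t(y)=a+O(r^{-3}),\qquad\pi(y)=p+Jz+O(r^{-3}).\tag{C1}$$

Let $Z_0=\int_{\mathbb R^{d-1}}\chi(|z|)dz$, which is comparable with $r^{d-1}$. We write $dp$ for surface measure divided by $Z_0$. For $q\in\partial\Omega$, we have $Z(q):=\int\chi(|p-q|)dp=1+O(r^{-4})$. Define
$$\theta_p(y)=\frac{\chi(t(y))\,\chi(|p-\pi(y)|)}{Z(\pi(y))},\qquad\Theta(z,a)=\chi(|z|)\chi(a)1_{\{a\ge0\}},$$
with $\theta_p=0$ outside $\Omega$ and where $t\ge2r$. The function $\theta_p$ is $O(1)$, is $O(1/r)$-Lipschitz on $\Omega$, and is supported in $B(p;4r)$. Furthermore,
$$\int\theta_p\,dp=\chi(t)\ \text{ on }\Omega,\qquad\|\theta_p\circ\iota-\Theta\|_1+\|\theta_p\circ\iota^+-\Theta\|_1\lesssim r^{d-3}.\tag{C2}$$
The last bound follows from (C1), since the functions differ by $O(r^{-3})$ outside a slab of thickness $O(r^{-2})$.

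**Lemma 4.** *There are an admissible field $g_0$ on $P$, depending only on $\eta|_{Q_0}$, and a deterministic Lipschitz function $h$ on $[0,250r]$ such that*

*(a) $Eg_0(z,a)=h(a)+O(r^{-2})$ and $\int|h'|^3\lesssim1$;*

*(b) $\langle E|\nabla g_0-\nabla\varphi_{Q_0}|\rangle_P\lesssim r^{-1/3}$;*

*(c) $Z_0^{-1}\int\Theta\,(G_{g_0}-\alpha)\ge b(\Omega)-O(r^{-\gamma})$.*

**Proof.** Let $\operatorname{Av}$ denote averaging over frames, with $p$ uniform on $\partial\Omega$ and $J$ Haar distributed. Let $f_\iota$ be the potential of $\eta$ in the body $(\iota^+)^{-1}\Omega$, which contains $P$. Define
$$g_0=E_{Q_0}\operatorname{Av}f_\iota,\qquad h(a)=\operatorname{Av}Ef(p+a\nu(p)).$$
The field $g_0$ is admissible. The law of $\eta$ is invariant under isometries, so on $P$,
$$Eg_0=\operatorname{Av}\,(Ef)\circ\iota^+,\qquad G_{g_0}=\operatorname{Av}\,G_f\circ\iota^+.$$
Claim (c) now follows from (C2) and (B6).

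For (a), fix $z$ and let $q=\exp_p(Jz)$, where $\exp$ is the exponential map of $\partial\Omega$. By Liouville's theorem, geodesic flow preserves the uniform measure on the unit tangent bundle. Thus $q$ is uniform on $\partial\Omega$. The curvature bound gives
$$\iota^+(z,a)=q+a\nu(q)+O(r^{-2}).$$
Since $Ef$ is 1-Lipschitz, the first assertion follows.

Let $\varphi$ be a torus potential whose cube contains $\Omega+B(0;300r)$, and put $\Gamma=E|\nabla f-\nabla\varphi|$. As $E\nabla\varphi=0$, we have $|h'(a)|\le\operatorname{Av}\Gamma(p+a\nu(p))$ for almost every $a$. Normal coordinates have Jacobian comparable with one for $a\le250r$. Hence (B4) gives $\int|h'|^3\lesssim1$.

Finally, Jensen's inequality, invariance under isometries, and (B5) bound the left side of (b) by
$$\operatorname{Av}\langle\Gamma\rangle_{\iota^+(P)}+O(r^{-1/3}).$$
A given point belongs to $\iota^+(P)$ for a fraction $O(r^{d-1}/|\partial\Omega|)$ of the frames. Thus (B4) gives $\operatorname{Av}\langle\Gamma^3\rangle_{\iota^+(P)}\lesssim1/r$, and Hölder's inequality proves (b). □

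### Appendix C.3. The Construction of a Test Field

Keep $g_0$ and $h$, and let $\Omega'$ be a second $r$-rounded body, of size $L'\gtrsim r^5$. From now on, $t,\theta_p,dp,T,\ell,\kappa$ refer to $\Omega'$, and $S=|\partial\Omega'|$. Let $\varphi$ be the torus potential of a cube of side comparable with $L'$ that contains $\Omega'+B(0;300r)$.

Choose frames $\iota_p$ measurably on $\partial\Omega'$. On $P_p=\Omega'\cap B(p;200r)$, define
$$g_p(y;\eta)=g_0(\iota_p^{-1}y;\iota_p^{-1}\eta),\qquad u_p=g_p-\varphi-\langle g_p-\varphi\rangle_{B(p+2r\nu(p);r)}.$$
The expectation of the subtracted average is independent of $p$. Subtract this constant from $h$. Then Lemma 4(a) and (C1) give
$$Eu_p=h(t)+O(r^{-2})\quad\text{on }P_p.\tag{C3}$$
The field $u_p$ is stable and 2-Lipschitz, so $|u_p|\le14r$ on the support of $\theta_p$. In particular, $|h|\le15r$ on $[0,2r]$.

By Lemma 4(b) and (B5), $\langle E|\nabla g_p-\nabla\varphi|\rangle_{P_p}\lesssim r^{-1/3}$. We apply (A6) to $\tilde g_p-\varphi$, using (A4) for $g_p$ and its pointwise form for $\varphi$. Subtracting an average over a set of comparable volume changes only the constant. Thus
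$$\int_{P_p}E\tilde u_p^2\lesssim r^{d-1/9}.\tag{C4}$$

Our test field is
$$g=\varphi+\int\theta_pu_p\,dp-H(t),\qquad H(a)=-\int_a^\infty h(s)\chi'(s)\,ds.$$
The deterministic term $H$ cancels the mean gradient created by the cutoff. We have $|g-\varphi|\le29r$, and $g=\varphi$ where $t\ge2r$.

Put $\Sigma=\{y\in\Omega':t(y)\le122r\}$ and $U=\int1_{P_p}|\tilde u_p|\,dp$. The measure $dp$ has total mass $O(Sr^{1-d})$, and $\int1_{P_p}(y)dp\lesssim1$ for each $y$. Since $\tilde g=\varphi+\int\theta_p\tilde u_p\,dp$, estimates (C4), (A3) and $E\varphi^2\lesssim1$ give
$$E\int_\Sigma U^2\lesssim Sr^{8/9},\qquad E\int_\Sigma\tilde g^2\,(dy+d\eta)\lesssim Sr,\qquad E\int_{\Omega'}\tilde g^2\lesssim|\Omega'|.\tag{C5}$$
The last bound and the Cauchy–Schwarz inequality show that $|\mathcal R(g)|\lesssim|\Omega'|^{1/2}\lesssim S/r$.

By (A3), the averages subtracted in $u_p$ contribute $O(r^{2-d}\chi(t))$ to $G_g$. The term $H$ contributes nothing. Hence
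$$G_g=(1-\chi(t))G_\varphi+\int\theta_p\,(G_{g_0}\circ\iota_p^{-1})\,dp+O(r^{2-d}\chi(t)).$$
Integrate this identity using Lemma 2(i), (C2) and Lemma 4(c), and substitute it into (A2). We obtain
$$b(\Omega')\ge b(\Omega)-O(r^{-\gamma})-\mathcal V/S,\tag{C6}$$
where
$$\mathcal V=E\,\kappa\int_{\Omega'}\big(g(y)-g(Ty)-\ell(y)\big)_+dy.$$

### Appendix C.4. The Estimation of $\mathcal V$

Since $|g|\lesssim L'$, the event $\kappa>2$ contributes an amount exponentially small in $L'$. We discard it. Write $z=Ty$, and call $y$ *bad* if $g(y)-g(z)>\ell$. For a bad point, at least one of $t(y),t(z)$ is less than $2r$. We will use the fact that $T$ maps $\kappa\,dy$ to $\eta|_{\Omega'}$.

*Bad points with $\ell>120r$.* Here $g(y)-g(z)-\ell\le58r$ and $\varphi(y)-\varphi(z)\ge\ell/2$. One endpoint $q\in\{y,z\}$ therefore satisfies
$$|\varphi(q)|\ge\ell/4\ge(r+t(q))/12.$$
By (A5) and the Mecke equation, these points contribute at most
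$$Cr\int_{\Omega'}(r+t)^{2-d}\lesssim Sr^{4-d}\le S/r.$$

*Bad points with $\ell\le120r$.* Denote this set by $\mathcal B$. Both endpoints lie in $\Sigma$. By (C3),
$$Eg=(\chi h-H)(t)+O(r^{-2}),\qquad(\chi h-H)'=\chi h'.$$
Lemma 4(a) and Hölder's inequality give $|Eg(y)-Eg(z)|\lesssim1+\ell^{2/3}$. A bad point thus satisfies $\ell\lesssim1+|\tilde g(y)|+|\tilde g(z)|$, and (C5) yields
$$E\,\kappa\int_{\mathcal B}(1+\ell^2)\lesssim Sr.\tag{C7}$$

If $\theta_p$ is nonzero at either endpoint, both endpoints belong to $P_p$. The convex combination
$$\big(1-\chi(t(z))\big)\big(\varphi(y)-\varphi(z)\big)+\int\theta_p(z)\big(g_p(y)-g_p(z)\big)dp$$
is at most $\ell$. Subtracting it from $g(y)-g(z)$ gives
$$g(y)-g(z)-\ell\le\int\big(\theta_p(y)-\theta_p(z)\big)u_p(y)\,dp-H(t(y))+H(t(z)).$$
Split $u_p=\tilde u_p+Eu_p$. By (C2) and (C3), the terms containing $Eu_p$ and $H$ add up to
$$\int_{t(z)}^{t(y)}\big(h(t(y))-h(a)\big)\chi'(a)\,da+O(\ell r^{-3}).$$
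For $s\le120r$, let $o(y,s)$ be the integral of $|h'|$ over $\{a\ge0:|a-t(y)|\le s\}$. We have shown that, on $\mathcal B$,
$$g(y)-g(z)-\ell\lesssim\frac\ell r\big(U(y)+o(y,\ell)+r^{-2}\big).$$

By (C5), (C7) and the Cauchy–Schwarz inequality, the term containing $U$ contributes $O(Sr^{-1/18})$ to $\mathcal V$. The last term contributes $O(Sr^{-2})$. For the middle term, Lemma 4(a) gives
$$o(y,s)\lesssim s^{2/3},\qquad\int_\Sigma o(y,s)\,dy\lesssim Ss\,r^{2/3}.$$
Points with $\ell\le s$ therefore contribute $O(Ss^2r^{-1/3})$. By (C7), points with $\ell>s$ contribute $O(Ss^{-1/3})$. Taking $s=r^{1/7}$ and adding all contributions, we find
$$\mathcal V\lesssim Sr^{-1/21}\le Sr^{-\gamma}.$$

Thus (C6) gives $b(\Omega')\ge b(\Omega)-O(r^{-\gamma})$. Interchanging the two bodies proves Lemma 2(iv). □
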